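# Tolerance of average-voltage control in hybrid AC/DC networks to capacitance errors and delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secondary controller of Watson and Lestas for hybrid AC/DC networks feeds back the capacitance-weighted voltage of each DC subsystem. Its stability guarantee is independent of the DC lines, but assumes exact weights and undelayed measurements. We determine how far these assumptions can be relaxed, for small-signal stability with constant loads. The AC side and the gains are fixed. The worst case is taken over all DC networks in which every controlled bus holds at least a fraction $1/\chi$ of the capacitance of its subsystem. With resistive lines, the largest admissible relative weight error is asymptotic to $\pi\alpha/\sqrt{2\ln\chi}$, and the largest admissible delay to $2\pi\beta/\sqrt{2\ln\chi}$, where $\alpha$ and $\beta$ are margins of the nominal loop. If the lines may have $L/R$ ratios up to any fixed positive bound, the two tolerances drop to $\Theta(\ln\chi/\sqrt\chi)$ and $\Theta(1/\sqrt\chi)$. Radial networks of equal capacitors attain all four limits. The weight tolerance also vanishes as $\chi\to\infty$ for every finite-dimensional linear time-invariant controller that sees the DC subsystems only through their weighted voltages.

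## I. Introduction

*Motivation:* Secondary control of a hybrid AC/DC network should restore frequencies and voltages and share the load optimally. Watson and Lestas [1] achieve this by driving the interlinking converters (ILCs) and the sources of each DC subsystem with the signal $\sum_j C_jV_j$. This signal is the deviation of the stored charge, so the DC line flows cancel from its derivative. Their stability theorem therefore holds for every DC topology and all line resistances.

The cancellation requires the capacitances to be known exactly and the voltages to be measured at the same instant. In practice capacitors have tolerances and age, and measurements reach the controller with different delays. The analysis in [1] assumes both effects away, while its simulations show that delays matter. We ask how large the errors may be if the guarantee is to remain independent of the DC lines.

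*Related work:* The ILC law of [1] derives from matching control [2], and feedback of aggregated DC voltages was studied in [3]. Later stability results for hybrid networks concern converters that use their own terminal voltage. Subotić and Groß [4] require equal voltage-to-frequency gains within a DC subsystem. Saba and Groß [5] permit a dynamic mismatch, under a sufficient condition involving the extreme eigenvalues of the DC Laplacian. Neither treats errors in an aggregated measurement, and we know of no earlier tolerance bound for the secondary scheme of [1]. Loss of stability with network size, by a different mechanism, is known for high-order consensus [6].

Our analysis draws on three older ideas. The nominal margin that we use is a reciprocal structured singular value [7]. Passive RC networks can have gain above one [8], [9]. Finally, graph Laplacians satisfy the $\ell_p$ sector estimate of Liskevich and Perelmuter [10], and Crouzeix and Thomée [11] used $\ell_p$ estimates to obtain maximum-norm bounds with logarithmic factors. We use this known method for inductive lines. For resistive lines it gives the correct order but loses a factor $\pi\sqrt e/2\approx2.6$, so we use a different argument there.

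*Contribution:* Let $\chi$ bound the ratio between the total capacitance of a DC subsystem and the capacitance at any of its controlled buses. For the linearized model with constant loads, we prove the following.

1. A stability condition for simultaneous weight errors and delays. It depends on the DC network only through $\chi$ and the largest $L/R$ ratio.
2. The asymptotically exact worst-case tolerances of the scheme of [1] for resistive lines, including the constants. Both are of order $1/\sqrt{\ln\chi}$.
3. The exact orders, $\ln\chi/\sqrt\chi$ and $1/\sqrt\chi$, when line inductance is allowed.
4. Limits on the weight tolerance of every finite-dimensional linear time-invariant scheme whose only DC measurements are the weighted voltages.

The upper bounds on the tolerances come from explicit ladder networks, with errors that make the closed loop exponentially unstable.

*Paper structure:* Section II gives the model and defines the tolerances. Section III states the results, Section IV works through a small example, and Section V concludes. The proofs are in the appendix.

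## II. Problem formulation

### A. Network model

We use the model of [1], with DC line inductance added. Every AC bus is either a generator bus, in the set $\mathcal G$, or a converter bus, joined by one ILC to a DC bus. The DC buses form connected subsystems $\mathcal B_k$, $k\in K$. Let $A$ be the incidence matrix of the AC lines, $\eta$ their angle differences and $B$ their susceptances. Then $f=A\,\mathrm{diag}(B)\sin\eta$ is the vector of powers leaving the AC buses through AC lines. The frequency deviations $\omega$ and DC voltage deviations $V$ satisfy

$$
\begin{aligned}
\dot\eta&=A^T\omega,\\
M_j\dot\omega_j&=p^G_j-p^L_j-f_j-D_j\omega_j, && j\in\mathcal G,\\
C_j\dot V_j&=u_j-p^L_j-\textstyle\sum_l p_{jl}, && j\text{ a DC bus},\\
\tau_{jl}\,\dot p_{jl}&=-p_{jl}+G_{jl}(V_j-V_l), && (j,l)\text{ a DC line}.
\end{aligned}\tag{1}
$$

Here $p^G$ is the generation, $p^L$ the constant load, and $M_j,D_j,C_j>0$ are inertias, damping coefficients and capacitances. A DC line has flow $p_{jl}=-p_{lj}$, conductance $G_{jl}>0$ and $L/R$ ratio $\tau_{jl}\ge0$. The model of [1] has $\tau_{jl}=0$.

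The injection at a DC bus is $u_j=p^G_j-\sum_l(f_l+p^L_l)$, summed over the converter buses $l$ joined to $j$. It vanishes outside the set $P$ of *controlled buses*, which are the DC buses with a source or an ILC. Let $n_c$ be the largest number of controlled buses in one subsystem.

The controller receives

$$y_k(t)=\sum_{j\in\mathcal B_k}(1+\delta_j)\,C_jV_j(t-d_j),\tag{2}$$

with constant relative weight errors $\delta_j\in\mathbb R$ and constant delays $d_j\ge0$. The secondary scheme of [1] is

$$\omega_l=my_k,\qquad T_\xi\dot\xi=-\mathcal L\xi-\tilde Q\hat\omega,\qquad p^G=\tilde Q\xi.\tag{3}$$

The first equation holds at every converter bus $l$ joined to $\mathcal B_k$, with $m>0$. We have $\hat\omega_j=\omega_j$ at AC buses and $\hat\omega_j=my_k$ on $\mathcal B_k$. The matrix $\mathcal L$ is the Laplacian of the communication graph, and $T_\xi>0$ is diagonal. The diagonal matrix $\tilde Q$ of inverse costs is positive at the AC generators and DC sources, and zero elsewhere.

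**Assumption 1.** The hybrid network is connected. It has a generator bus and at least one DC subsystem, and every DC subsystem has a source. The communication graph is undirected and connected, and contains all generators and sources.

**Assumption 2.** There is an equilibrium with $|\eta^*_{jl}|<\pi/2$ on every AC line.

At an equilibrium all $\hat\omega_j$ are equal. Summing the equations for $\xi$ gives $\hat\omega=0$, and then all $\xi_j$ are equal. Thus the errors in (2) do not affect frequency restoration or optimal sharing at equilibrium. The question is whether the equilibrium is stable.

Write $\omega=\Pi\,(\omega_{\mathcal G},my)$, where the 0–1 matrix $\Pi$ copies $my_k$ to the converter buses of $\mathcal B_k$. The vector $\eta$ moves only along $\mathrm{Im}(A^T\Pi)$, so we linearize with $\eta-\eta^*$ in this subspace. From now on all variables denote deviations from equilibrium. Everything except the DC capacitors and lines then has the form

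$$\dot x=Fx+Ey,\qquad u=Hx+Jy,\qquad u\in\mathbb R^P.\tag{4}$$

Let the matrix $S$ sum the entries of $u$ over each subsystem. With exact measurements, $\dot y=Su$. For $z\in\mathbb C^P$ put

$$\mathcal A(z)=\begin{bmatrix}F&E\\ S(I+\mathrm{diag}\,z)H&S(I+\mathrm{diag}\,z)J\end{bmatrix}.$$

We call any real finite-dimensional system (4) an *averaging scheme* if $\mathcal A(0)$ is Hurwitz. We say that it has *relative degree two* if $J=0$ and $\mathrm{tr}(SHE)\ne0$. The definition covers other controllers and more detailed AC models, provided they see the DC subsystems only through $y$.

**Lemma 1.** *Under Assumptions 1 and 2, the controller (3) with the AC dynamics in (1) gives an averaging scheme of relative degree two.*

### B. Robustness objectives

Fix an averaging scheme. A *layout* is a choice of uncontrolled DC buses, of all capacitances, and of lines that connect each subsystem. The total load of each subsystem is kept fixed, so (4) does not depend on the layout. Let $\mathcal N(\chi,\tau)$, for $\chi\ge n_c$, be the set of layouts with all $\tau_{jl}\le\tau$ and

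$$\sum_{j\in\mathcal B_k}C_j\le\chi\,C_a\qquad\text{for all }k\text{ and }a\in P\cap\mathcal B_k.$$

As in [1], the topology, the number of buses and the line resistances are unrestricted.

We call the linearized closed loop *stable* if all its characteristic roots have negative real part, and *unstable* if one has positive real part. These imply, respectively, local exponential stability and instability of the nonlinear system on the invariant set above [12]. We define two tolerances.

1. $\varepsilon^*(\chi,\tau)$ is the supremum of the $\varepsilon$ for which every layout in $\mathcal N(\chi,\tau)$ is stable whenever all $|\delta_j|\le\varepsilon$ and all $d_j=0$.
2. $d^*(\chi,\tau)$ is the supremum of the $d$ for which every such layout is stable whenever $\delta=0$ and all $d_j\in[0,d]$.

They will be expressed through the nominal margins

$$
\alpha_\nu=\min\{\|z\|_\infty:\det(\mathrm i\nu I-\mathcal A(z))=0\},\qquad
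\alpha=\inf_{\nu>0}\alpha_\nu,\qquad \beta=\inf_{\nu>0}\frac{\alpha_\nu}{\nu},
$$

where $\min\emptyset=\infty$. These do not depend on the layout. Lemma 2 in the appendix shows that $0<\alpha\le1$ and $0<\beta<\infty$.

## III. Main results

### A. A condition valid for every layout

With $q=\sqrt{1+\nu^2\tau^2}$, define

$$
\Lambda(\nu)=\begin{cases}\Lambda_0:=\tfrac14+\sqrt{1+\tfrac12\ln\chi},&\tau=0,\\[2pt]
q\sqrt\chi\,\min\{1,\;2\chi^{-1/(4q)}\},&\tau>0.\end{cases}
$$

**Theorem 1 (Robust stability).** *Consider an averaging scheme and a layout in $\mathcal N(\chi,\tau)$. Let all $|\delta_j|\le\varepsilon<1$ and all $d_j\in[0,d]$. The closed loop is stable if*

$$(\varepsilon+\nu d)\,\Lambda(\nu)<\alpha_\nu\qquad\text{for all }\nu>0.$$

For resistive lines the factor is modest: $\Lambda_0<2.4$ at $\chi=10^3$ and $\Lambda_0<3.1$ at $\chi=10^6$. The next theorem shows that its growth cannot be removed.

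### B. Resistive lines

Put $\kappa(\chi)=\sqrt{2\ln\chi}/\pi$.

**Theorem 2 (Exact tolerances).**

*(a) For every averaging scheme and every $\chi\ge n_c$,*

$$\kappa(\chi/n_c)-2\;\le\;\frac{\alpha}{\varepsilon^*(\chi,0)}\;\le\;\kappa(\chi)+2.$$

*In particular, $\varepsilon^*(\chi,0)\sim\pi\alpha/\sqrt{2\ln\chi}$ as $\chi\to\infty$.*

*(b) For every averaging scheme of relative degree two, $d^*(\chi,0)\sim2\pi\beta/\sqrt{2\ln\chi}$.*

The mechanism is as follows. A unit sinusoidal current injected at a controlled bus divides among the capacitors, and the resulting phasors sum to one. On a suitably tapered line they rotate many times before they decay, so their magnitudes have a large sum. Small errors whose signs follow this rotation spoil the cancellation.

*Remark 1:* The constants in (a) are absolute, and $\alpha\le1$. So once $\kappa(\chi/n_c)>2$, no averaging scheme tolerates more than $1/(\kappa(\chi/n_c)-2)$. This holds for schemes of any order, even if they are redesigned for each $\chi$. It does not cover controllers that feed back individual bus voltages or are tuned to known lines.

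### C. Inductive lines

With exact measurements, line inductance has no effect on $y$ or on stability. It does change the tolerances.

**Theorem 3 (Effect of inductance).** *Fix $\tau>0$ and an averaging scheme, and let $\chi\to\infty$. Then $\varepsilon^*(\chi,\tau)=\chi^{-1/2+o(1)}$. If the scheme has relative degree two, then*

$$\varepsilon^*(\chi,\tau)=\Theta\!\Big(\frac{\ln\chi}{\sqrt\chi}\Big),\qquad d^*(\chi,\tau)=\Theta\!\Big(\frac1{\sqrt\chi}\Big),$$

*with constants that depend on the scheme and on $\tau$.*

Neither meshes nor unequal capacitors are needed for these limits.

**Theorem 4 (Equal capacitors).** *Restrict the layouts to those in which each DC subsystem is a tree with at most $n$ buses of equal capacitance. The asymptotic formulas of Theorems 2 and 3 remain valid, with $\chi=n$.*

*Remark 2:* In [1] every DC bus has a source, whereas our examples contain buses without one. Their instability does not depend on this. Give each such bus a source with $\tilde Q_{jj}=\mu$, and adjust its load to keep the equilibrium. Attach every bus missing from the communication graph as a leaf with time constant $\mu$. As $\mu\to0$, the characteristic determinant converges locally uniformly to the original one. By Hurwitz's theorem, the unstable root persists for small $\mu>0$. The value of $\chi$ is unchanged, because the controlled buses have the smallest capacitance in all our examples.

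*Remark 3 (Two remedies):* Suppose that $\delta=0$ and that the delays are equal within each subsystem. Then every layout is stable for delays below $\beta$, as shown after the proof of Theorem 1. The decay of $d^*$ is therefore caused by differences between delays, and holding back the early measurements can restore stability. Also, the virtual capacitance proposed in [1] can be used to bound $\chi$. If every controlled bus adds a virtual capacitance equal to the physical total of its subsystem, then $\chi\le n_c+1$.

## IV. Case study

Consider one generator with $M=5$ and $D=T_\xi=\tilde Q=1$. It feeds one ILC with $m=1$ through a line with $B\cos\eta^*=1$. For simplicity there is no DC source, and we check the nominal loop directly. The system (4) is

$$5\dot\omega=\xi-\omega-u,\qquad\dot\xi=-\omega,\qquad\dot u=\omega-y.$$

The eigenvalues of $\mathcal A(z)$ are the roots of $(s^2+1+z)(5s^2+s+1)+s^2$. For $z=0$ this is the Hurwitz polynomial $5s^4+s^3+7s^2+s+1$. Moreover,

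$$\alpha_\nu=\Big|1-\nu^2-\frac{\nu^2}{1-5\nu^2+\mathrm i\nu}\Big|,$$

which gives $\alpha\approx0.049$, near $\nu=1.11$. Without delays, Theorem 1 certifies every resistive layout for weight errors of 3.4% if $\chi=2$, and of 2.0% if $\chi=10^3$.

Now take two DC buses with $C_1=C_2=1$, joined by a resistive line with $G_{12}=1/2$, with the ILC at bus 1. Let $\delta=(-1/8,\,1/8)$. Then $sy=(1+z)u$ with $z=-s/(8(s+1))$, and the characteristic polynomial is

$$40s^5+48s^4+59s^3+63s^2+15s+8.$$

The first column of its Routh array is $40,\ 48,\ 13/2,\ 19/13,\ -1553/57,\ 8$. So weight errors of 12.5% already destabilize this two-bus subsystem.

## V. Conclusion

We have determined how accurate the weighted voltage must be for the scheme of [1] to remain small-signal stable for all DC lines, with constant loads. For resistive lines the tolerances decay like $1/\sqrt{\ln\chi}$, with explicit leading constants. Allowing any line inductance reduces them to $\chi^{-1/2}$, up to a logarithmic factor for the weights. The leading constants in the inductive case are not determined here.

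## Appendix

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\dagger$ for the conjugate transpose. For complex numbers, $\langle v,w\rangle=\mathrm{Re}(v\bar w)$.

### A. The nominal loop

*Proof of Lemma 1:* Let $\Gamma=\mathrm{diag}(B\cos\eta^*)>0$, so that $f=A\Gamma\eta$ in deviations. We use the quadratic version of the Lyapunov function of [1],

$$U=\tfrac12\big(\eta^\dagger\Gamma\eta+\omega_{\mathcal G}^\dagger M\omega_{\mathcal G}+m\,y^\dagger y+\xi^\dagger T_\xi\xi\big).$$

Along the flow of $\mathcal A(0)$ we have $\dot U=-\omega_{\mathcal G}^\dagger D\omega_{\mathcal G}-\xi^\dagger\mathcal L\xi$. An eigenvector whose eigenvalue $s$ has $\mathrm{Re}\,s\ge0$ therefore has $\omega_{\mathcal G}=0$ and $\xi=c\mathbf 1$.

The equation for $\xi$ at a generator gives $sc=0$. The same equation at the DC sources then gives $y=0$. Summing all power balances gives $c\,\mathbf 1^T\tilde Q\mathbf 1=0$, so $c=0$. The balances now read $\Pi^TA\Gamma\eta=0$. Since $\eta\in\mathrm{Im}(A^T\Pi)$, this gives $\eta^\dagger\Gamma\eta=0$. The eigenvector vanishes, so $\mathcal A(0)$ is Hurwitz.

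The injection $u$ depends only on $\eta$ and $\xi$, so $J=0$. If $\Pi_k$ is the column of $\Pi$ for subsystem $k$, then

$$(SHE)_{kk}=-m\Big(\Pi_k^TA\Gamma A^T\Pi_k+\sum_{j}\tilde Q_{jj}^2/T_{\xi,j}\Big)<0,$$

where the sum is over the sources in $\mathcal B_k$. ∎

**Lemma 2.** *Every averaging scheme has the following properties.*

*(a) If $\nu\ge0$ and $\alpha_\nu<\alpha'$, then every $s$ close enough to $\mathrm i\nu$ is an eigenvalue of some $\mathcal A(z)$ with $\|z\|<\alpha'$.*

*(b) For some $b>0$ and $r$, we have $\alpha_\nu\ge b(1+\nu)$ for all $\nu\ge0$, and $\alpha_\nu=O(\nu^r)$ as $\nu\to\infty$. With relative degree two, we may take $r=2$, and $\alpha_\nu\ge b(1+\nu^2)$.*

*(c) $0<\alpha\le1$ and $0<\beta<\infty$.*

*Proof:* (a) Let $z$ attain $\alpha_\nu$. The polynomial $\lambda\mapsto\det(\mathrm i\nu I-\mathcal A(\lambda z))$ vanishes at $1$ but not at $0$. By Hurwitz's theorem, it keeps a root near $1$ when $\mathrm i\nu$ is replaced by a nearby $s$.

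(b) Let $W(s)=[H\ \ J]\,(sI-\mathcal A(0))^{-1}\begin{bmatrix}0\\S\end{bmatrix}$, which is stable and strictly proper. Then

$$\det(sI-\mathcal A(z))=\det(sI-\mathcal A(0))\,\det\big(I-\mathrm{diag}(z)W(s)\big).$$

It follows that

$$1/\|W(\mathrm i\nu)\|\le\alpha_\nu\le|P|/|\mathrm{tr}\,W(\mathrm i\nu)|.$$

For the right inequality, take the diagonal entry $W_{aa}$ of largest modulus, and let $z_a=1/W_{aa}$ be the only nonzero entry of $z$.

Since $S[H\ \ J]=[0\ \ I]\mathcal A(0)$, we have $\mathrm{tr}\,W(0)=-|K|$. So $\mathrm{tr}\,W$ is a nonzero rational function, and the general bounds follow. If $J=0$, then $W(s)=HES/s^2+O(|s|^{-3})$, which gives the remaining ones.

(c) Positivity follows from (b). The matrix $\mathcal A(-\mathbf 1)$ is singular, so $\alpha_0\le1$. Part (a) at $\nu=0$ gives $\alpha\le1$, and hence $\beta<\infty$. ∎

### B. Reduction to the capacitor currents

Let $C=\mathrm{diag}(C_j)$, and let $Y(s)$ be the Laplacian with weights $G_{jl}/(1+s\tau_{jl})$. For $s\ne0$ with $\mathrm{Re}\,s\ge0$, the matrix $sC+Y(s)$ is invertible, whether or not the lines connect the subsystems. Indeed, if $v$ is in its kernel, then $\mathrm{Re}\,v^\dagger(sC+Y)v=0$ forces zero voltage across every line, and then $sCv=0$. Define

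$$\Psi_{aj}(s)=sC_j\big[(sC+Y(s))^{-1}\big]_{ja},\qquad a\in P.$$

This is the current into capacitor $j$ per unit current injected at $a$. It vanishes unless $a$ and $j$ are in the same subsystem, and $\Psi\mathbf 1=\mathbf 1$.

Let $g(s)$ be the largest number such that every $z\in\mathbb C^P$ with $\|z\|\le g(s)$ equals $\Psi(s)w$ for a *real* vector $w$ with $\|w\|\le1$. Comparing the support functions of the two convex sets gives

$$g(s)=\min_{\mu\in\mathbb C^P,\ \|\mu\|_1=1}\ \sum_j\Big|\mathrm{Re}\sum_a\bar\mu_a\Psi_{aj}(s)\Big|.\tag{5}$$

In particular, $g$ depends continuously on $\Psi$.

Put $\Delta_j(s)=(1+\delta_j)e^{-sd_j}-1$. If $\delta=0$ and $d_j=d(1+w_j)/2$ with $\|w\|\le1$, then for $\mathrm{Re}\,s\ge0$ Taylor's formula gives

$$\Psi\Delta=-\tfrac12sd\,(\mathbf 1+\Psi w)+R(w),\qquad\|R(w)\|\le\tfrac12|s|^2d^2\|\Psi\|,\tag{6}$$

with $R$ continuous.

**Lemma 3.** *Fix an averaging scheme and a layout.*

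*(a) Let $\mathcal U$ be a convex set of weight errors and delays that contains zero, and on which $\|\delta\|<1$. If $\|\Psi(\mathrm i\nu)\Delta(\mathrm i\nu)\|<\alpha_\nu$ on $\mathcal U$ for all $\nu>0$, then the loop is stable on $\mathcal U$.*

*(b) If $\varepsilon\,g(\mathrm i\nu)>\alpha_\nu$ for some $\nu>0$, then some $\delta$ with $\|\delta\|\le\varepsilon$ makes the undelayed loop unstable.*

*(c) Suppose that, for some $\nu>0$,*

$$\tfrac12\nu d\,\big(g(\mathrm i\nu)-1-\nu d\,\|\Psi(\mathrm i\nu)\|\big)>\alpha_\nu.\tag{7}$$

*Then some delays $d_j\in[0,d]$ make the loop with $\delta=0$ unstable.*

*Proof:* Let $s\ne0$ and $\mathrm{Re}\,s\ge0$. In a solution proportional to $e^{st}$, the DC voltages and flows are determined by $u$, and (2) gives

$$sy_k=\sum_{a\in P\cap\mathcal B_k}\big(1+(\Psi\Delta)_a\big)u_a.$$

Hence

$$s\text{ is a characteristic root}\iff\det\big(sI-\mathcal A(\Psi(s)\Delta(s))\big)=0.\tag{8}$$

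(a) A constant solution has $Su=0$ and $Fx+Ey=0$. Since $\mathcal A(0)$ is invertible, $x$, $y$ and $u$ vanish. Then $V$ is constant on each subsystem, and $y=0$ with $\|\delta\|<1$ gives $V=0$. So $s=0$ is never a root. By (8), there is no other imaginary root, and the loop is stable at the zero of $\mathcal U$.

The system is of retarded type. Along a segment in $\mathcal U$, its roots in the closed right half-plane are therefore uniformly bounded. By the argument principle their number is constant, so it is zero.

(b) By Lemma 2(a) and continuity, there are $s$ near $\mathrm i\nu$ with $\mathrm{Re}\,s>0$, and $z$ with $\|z\|<\varepsilon g(s)$, such that $s$ is an eigenvalue of $\mathcal A(z)$. Choose a real $\delta$ with $\|\delta\|\le\varepsilon$ and $\Psi(s)\delta=z$, and apply (8).

(c) In the same way, choose $s$ and $z$ with

$$1+|s|d\,\|\Psi(s)\|+\frac{2\|z\|}{|s|d}<g(s).$$

To each $w$ in the real unit cube, assign the set of $w'$ in the cube that satisfy

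$$\Psi w'=-\mathbf 1+\frac2{sd}\big(R(w)-z\big).$$

The right side has norm below $g(s)$, so this set is nonempty. It is convex, and the assignment has a closed graph. Kakutani's theorem gives a fixed point. At this point $\Psi\Delta=z$ by (6), and (8) applies. ∎

### C. Bounds on the capacitor currents

**Lemma 4.** *Let all $\tau_{jl}\le\tau$ and $s=\mathrm i\nu$ with $\nu>0$. Let $a$ be any bus, controlled or not, that holds at least $1/\chi$ of the capacitance of its subsystem.*

*(a) $\sum_j|\Psi_{aj}|\le\Lambda(\nu)$.*

*(b) If $\tau=0$, then for every real $\phi$,*

$$\Big|\sum_j\big|\mathrm{Re}(e^{-\mathrm i\phi}\Psi_{aj})\big|-\frac2\pi\sum_j|\Psi_{aj}|\Big|\le\frac54.$$

*Proof:* Let $C_\Sigma$ be the total capacitance of the subsystem, and put $c_j=C_j/C_\Sigma$. Write $\Psi_{aj}=\mathrm ic_jv_j$. The nodal equations are

$$\mathrm ic_jv_j+\sum_l\gamma_{jl}(v_j-v_l)=1_{\{j=a\}},\qquad\gamma_{jl}=\frac{G_{jl}}{\nu C_\Sigma(1+\mathrm i\nu\tau_{jl})}.$$

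For any $\Phi:\mathbb C\to\mathbb C$, multiply by $\overline{\Phi(v_j)}$ and sum over $j$:

$$\mathrm i\sum_jc_jv_j\overline{\Phi(v_j)}+\sum_{\text{lines}}\gamma_{jl}(v_j-v_l)\overline{(\Phi(v_j)-\Phi(v_l))}=\overline{\Phi(v_a)}.\tag{9}$$

Call $\Phi$ *monotone* if $\langle v-v',\Phi(v)-\Phi(v')\rangle\ge0$ for all $v,v'$. If $\tau=0$ and $\Phi$ is monotone, the real part of (9) gives

$$\sum_jc_j\langle\mathrm iv_j,\Phi(v_j)\rangle\le|\Phi(v_a)|.\tag{10}$$

Below we use polar coordinates $v=\rho e^{\mathrm i\theta}$.

*Part (a) for $\tau=0$.* With $\Phi(v)=v$, the imaginary part of (9) gives $c_a|v_a|^2\le|v_a|$. So $|v_a|\le\chi$. Now take the continuous map

$$\Phi(v)=\begin{cases}\mathrm iv,&\rho\le1,\\(\psi(\rho)+\mathrm i)e^{\mathrm i\theta},&\rho\ge1,\end{cases}\qquad\psi(\rho)=\sqrt{\tfrac12\ln\rho}.$$

Inside the unit disc, $\langle dv,d\Phi\rangle=0$. Outside it,

$$\langle dv,d\Phi\rangle=\psi'\,d\rho^2-d\rho\,d\theta+\rho\psi\,d\theta^2,$$

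which is a perfect square because $4\rho\psi\psi'=1$. Integration along segments shows that $\Phi$ is monotone. Also $\langle\mathrm iv,\Phi(v)\rangle=\min(\rho^2,\rho)\ge\rho-\frac14$. Since $\sum_jc_j=1$, inequality (10) gives

$$\sum_jc_j|v_j|\le\tfrac14+|\Phi(v_a)|\le\tfrac14+\sqrt{1+\tfrac12\ln\chi}.$$

*Part (b).* Let $h_0$ be the $\pi$-periodic function that equals $\sin\theta-2\theta/\pi$ on $[-\pi/2,\pi/2]$. It is continuously differentiable, with $h_0'=|\cos\theta|-2/\pi$ and $|h_0|<1/4$. Except at isolated points, $|h_0+h_0''|<1$. For either sign, put

$$h(\theta)=1\pm h_0(\theta-\phi+\pi/2),\qquad\Phi(v)=(h+\mathrm ih')e^{\mathrm i\theta},\qquad\Phi(0)=0.$$

Away from the origin, $\langle dv,d\Phi\rangle=\rho(h+h'')\,d\theta^2\ge0$. On lines through the origin, monotonicity follows from $h>0$. So $\Phi$ is monotone.

The derivative of $|\Phi|^2=h^2+h'^2$ is $2h'(h+h'')$, which has the sign of $h'$. Hence $|\Phi|$ is largest at a local maximum of $h$, where $h'=0$. This gives $|\Phi|<5/4$. Finally,

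$$\langle\mathrm iv,\Phi(v)\rangle=\rho h'=\pm\Big(|\mathrm{Re}(e^{-\mathrm i\phi}\,\mathrm iv)|-\frac2\pi|v|\Big).$$

Applying (10) with both signs proves (b).

*Part (a) for $\tau>0$.* We use the sector argument of [10], [11]. Let $\varphi=\arctan(\nu\tau)$, so that $\cos\varphi=1/q$ and $\arg\gamma_{jl}\in[-\varphi,0]$. For $0\le\sigma<\pi/2-\varphi$, put $r=(1-\sin\sigma)/(1+\sin\sigma)$ and $\Phi(v)=\rho^re^{\mathrm i\theta}$. Then

$$dv\,\overline{d\Phi}=\rho^{r-1}\big[r\,d\rho^2+\rho^2d\theta^2-\mathrm i(1-r)\rho\,d\rho\,d\theta\big].$$

Its argument lies in $[-\sigma,\sigma]$, because $(1-r)/(2\sqrt r)=\tan\sigma$. By integration along segments and continuity, every nonzero line term in (9) has argument in $[-\varphi-\sigma,\sigma]$.

Multiply (9) by $e^{\mathrm i(\varphi+\sigma)}$ and take imaginary parts. The line terms contribute a nonnegative amount. With $X=\sum_jc_j|v_j|^{1+r}$, we obtain

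$$X\cos(\varphi+\sigma)\le|v_a|^r\le(\chi X)^{r/(1+r)}.$$

Hölder's inequality now gives

$$\sum_jc_j|v_j|\le X^{1/(1+r)}\le\frac{\chi^{(1-\sin\sigma)/2}}{\cos(\varphi+\sigma)}.$$

The choice $\sigma=0$ gives $q\sqrt\chi$. The choice $\sigma=(\pi/2-\varphi)/2$ has $\cos(\varphi+\sigma)=\sin\sigma\ge\frac12\sin2\sigma=1/(2q)$, and gives the other term in $\Lambda$. ∎

### D. Two ladder networks

A *ladder* is a path of buses $0,1,2,\dots$ in which only bus $0$ is controlled. Its *size* is its total capacitance divided by $C_0$.

**Lemma 5.** *(a) For every $t\ge1$ and $\nu>0$, there is a resistive ladder of size at most $e^{2(t+1)^2}$ with $\sum_k|\Psi_{0k}(\mathrm i\nu)|\ge t$. It has $g(\mathrm i\nu)\ge2t/\pi-5/4$.*

*(b) Let $N\ge2$ be an integer, $\tau>0$ and $\nu=7N/\tau$. There is a ladder of size at most $17N^24^N$, with $L/R$ ratios at most $\tau$, that has $g(\mathrm i\nu)\ge N^22^N/8$. Its capacitances are integer multiples of $C_0$.*

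*Proof:* We prescribe the susceptances $c_k=\nu C_k$ and the current $I_k$ entering bus $k$. Here $I_0=1$, and the current beyond the last bus is zero. Then $\Psi_{0k}=I_k-I_{k+1}$, and bus $k$ has voltage $(I_k-I_{k+1})/(\mathrm ic_k)$. The circuit equations hold exactly when the line from $k-1$ to $k$ has impedance

$$Z_k=\mathrm i\Big[\frac{1-I_{k-1}/I_k}{c_{k-1}}+\frac{1-I_{k+1}/I_k}{c_k}\Big].\tag{11}$$

This line is admissible if $\mathrm{Re}\,Z_k>0$ and $0\le\mathrm{Im}\,Z_k\le\nu\tau\,\mathrm{Re}\,Z_k$.

(a) Let $N=\lceil4t^3+2t^2\rceil$, $\vartheta=2\arcsin(t/N)$ and $h=1-\cos\vartheta=2t^2/N^2$. Note that $Nh\le1/(2t+1)$. On the buses $0,\dots,N-1$, writing $l=N-k$, take

$$I_k=\frac lN\,e^{-\mathrm ik\vartheta},\qquad c_0=1,\qquad\frac{c_k}{c_{k-1}}=\frac{1+(l-1)h}{1-(l+1)h}>1.$$

The imaginary part of (11) vanishes, and

$$Z_k=\frac{\sin\vartheta}{l}\Big(\frac{l+1}{c_{k-1}}-\frac{l-1}{c_k}\Big)>0.$$

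Since $\ln(c_k/c_{k-1})\le2lh/(1-Nh)$, we have

$$\ln c_{N-1}\le\frac{N^2h}{1-Nh}\le2t^2+t.$$

Also $N\le1+2t^2+4t^3\le e^{3t}$. So the size is at most $Nc_{N-1}\le e^{2t^2+4t}$.

Next, $|I_k-I_{k+1}|\ge(l/N)\sin\vartheta$. Using $N\ge6t^2$, we get

$$\sum_k|\Psi_{0k}|\ge\frac{N+1}2\sin\vartheta=t\Big(1+\frac1N\Big)\sqrt{1-\frac{t^2}{N^2}}\ge t.$$

The bound on $g$ follows from (5) and Lemma 4(b).

(b) Let $\lambda=1-1/N$ and $c=N^24^{N+1}$. On the buses $0,\dots,N+4$, take

$$c_0=1,\qquad c_k=N4^k\quad(1\le k\le N),\qquad c_{N+1}=\dots=c_{N+4}=c,$$

$$I_k=-\mathrm iN(-2\mathrm i\lambda)^{k-1}\quad(1\le k\le N+1),$$

$$(I_{N+2},I_{N+3},I_{N+4})=\Big(-\mathrm iN,\ \frac{\mathrm i-2}3,\ N\Big)I_{N+1}.$$

The size is at most $\frac43N4^N+16N^24^N\le17N^24^N$. Formula (11) gives

$$
\begin{aligned}
Z_1&=\frac{2-\lambda}{2N}+\mathrm i\Big(1+\frac1{4N}\Big),&
c_{k-1}Z_k&=\frac{\lambda^{-1}-\lambda}2+\frac{5\mathrm i}4\quad(2\le k\le N),\\
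c_NZ_{N+1}&=\frac1{2\lambda}-\frac14+\mathrm i\Big(1+\frac1{4N}\Big),&
cZ_{N+2}&=2\mathrm i+\frac{1+\mathrm i}{3N},\\
cZ_{N+3}&=2\mathrm i+\frac{3N(1+3\mathrm i)}5,&
cZ_{N+4}&=2\mathrm i+\frac{1+2\mathrm i}{3N}.
\end{aligned}
$$

All real and imaginary parts are positive. Using $(\lambda^{-1}-\lambda)/2\ge1/N$, we see that every ratio $\mathrm{Im}\,Z_k/\mathrm{Re}\,Z_k$ is at most $6N+2\le\nu\tau$.

The capacitor currents at buses $N+1$ and $N+4$ are $(1+\mathrm iN)I_{N+1}$ and $NI_{N+1}$. Their real combinations with coefficients in $[-1,1]$ cover the disc of radius $N|I_{N+1}|/2$. Finally, $|I_{N+1}|=N2^N\lambda^N\ge N2^N/4$. ∎

*From ladders to layouts.* Attach one copy of a ladder to each controlled bus, as its bus $0$. By (5), the disjoint union has the same $g$ as one copy. Then join the controlled buses of each subsystem by a tree of resistive lines of small conductance. By continuity, $g(\mathrm i\nu)$ changes by as little as we wish. If the ladder has size at most $\chi/n_c$, the resulting radial layout lies in $\mathcal N(\chi,\tau)$.

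### E. Proofs of the theorems

*Proof of Theorem 1:* We have $\|\Delta(\mathrm i\nu)\|\le\varepsilon+\nu d$, and $\|\Psi(\mathrm i\nu)\|\le\Lambda(\nu)$ by Lemma 4(a). Apply Lemma 3(a). ∎

If $\delta=0$ and the delays are equal within each subsystem, then $\Psi\mathbf 1=\mathbf 1$ gives $\|\Psi\Delta\|\le\nu d$. This is below $\alpha_\nu$ when $d<\beta$, which proves the claim in Remark 3.

*Proof of Theorem 2:* Write $\kappa=\kappa(\chi)$ and $t_0=\sqrt{\frac12\ln\chi}=\pi\kappa/2$. For real $w$ with $\|w\|\le1$, Lemma 4 gives

$$\|\Psi(\mathrm i\nu)w\|\le\min\Big\{\Lambda_0,\ \frac2\pi\Lambda_0+\frac54\Big\}\le\kappa+2.\tag{12}$$

For the last step, use the first term and $\Lambda_0\le t_0+\frac54$ when $t_0\le2$. Use the second term and $\Lambda_0\le t_0+\frac12$ when $t_0\ge2$.

(a) By (12) and Lemma 3(a), $\varepsilon^*\ge\alpha/(\kappa+2)$. For the other inequality we may assume $\kappa(\chi/n_c)>2$. Apply Lemma 5(a) with $t=\frac\pi2\kappa(\chi/n_c)-1$. The ladder has size at most $\chi/n_c$. Since $2/\pi+5/4<2$, for every $\nu>0$ we obtain a layout in $\mathcal N(\chi,0)$ with

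$$g(\mathrm i\nu)>\kappa(\chi/n_c)-2.\tag{13}$$

Lemma 3(b) gives $\varepsilon^*\le\alpha_\nu/(\kappa(\chi/n_c)-2)$. Now take the infimum over $\nu$.

(b) Fix $\zeta>0$ and put $d=2\zeta\beta/\kappa$. Note that $\Lambda_0=O(\kappa)$ and $\alpha_\nu\ge\max(\beta\nu,b\nu^2)$. By (6) and (12), for all $\nu>0$ and all delays in $[0,d]$,

$$\frac{\|\Psi\Delta\|}{\alpha_\nu}\le\frac{d(\kappa+3)}{2\beta}+\frac{d^2\Lambda_0}{2b}=\zeta+o(1).$$

If $\zeta<1$, Lemma 3(a) gives $d^*\ge d$ for large $\chi$.

If $\zeta>1$, fix $\nu$ with $\alpha_\nu<\zeta\beta\nu$ and take the layout of (13). Since $\nu d\Lambda_0=O(1)$, the left side of (7) is at least $\zeta\beta\nu-o(1)$. So $d^*\le d$ for large $\chi$. ∎

*Proof of Theorem 3:* We first bound the tolerances from below. By Lemma 2(b), $\alpha_\nu\ge b_1q$ for some $b_1>0$. Since $\Lambda\le q\sqrt\chi$, Theorem 1 gives $\varepsilon^*\ge b_1/\sqrt\chi$ for large $\chi$.

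With relative degree two, $\alpha_\nu\ge b_2q^2$ for some $b_2>0$. Therefore

$$\frac{\Lambda(\nu)}{\alpha_\nu}\le\frac{2\sqrt\chi}{b_2}\,\sup_{q>0}\frac{e^{-\ln\chi/(4q)}}q=\frac{8\sqrt\chi}{e\,b_2\ln\chi},\qquad\frac{\nu\Lambda(\nu)}{\alpha_\nu}\le\frac{\sqrt\chi}{b_2\tau}.$$

Theorem 1 gives both lower bounds.

For the upper bounds, let $N$ be the largest integer with $17n_cN^24^N\le\chi$. Then $N=\Theta(\ln\chi)$ and $N2^N=\Theta(\sqrt\chi)$. At $\nu=7N/\tau$, Lemma 5(b) gives a layout in $\mathcal N(\chi,\tau)$ with $g\ge b_3N\sqrt\chi$, for a constant $b_3>0$. Since $\alpha_\nu=O(N^r)$, Lemma 3(b) gives

$$\varepsilon^*=O\big(N^{r-1}/\sqrt\chi\big).$$

This proves both statements about $\varepsilon^*$, as $r=2$ for relative degree two.

Finally, take $r=2$ and $d=\zeta/\sqrt\chi$ with $\zeta$ constant. Then $\nu d\to0$, and $\|\Psi\|=O(N\sqrt\chi)$ by Lemma 4(a). The left side of (7) is thus at least $(1-o(1))\,7\zeta b_3N^2/(2\tau)$. This exceeds $\alpha_\nu=O(N^2)$ when $\zeta$ is large enough, so $d^*=O(1/\sqrt\chi)$. ∎

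*Proof of Theorem 4:* The restricted layouts lie in $\mathcal N(n,\tau)$, so the lower bounds on the tolerances still hold. For the upper bounds, it suffices to find ladders of at most $n/n_c$ equal capacitors with asymptotically the same lower bounds on $g$ as before.

First suppose that a ladder has integer susceptances $c_k$. Replace bus $k$ by a string of $c_k$ buses of unit susceptance, joined by resistive lines whose conductance tends to infinity. By Lemma 4(a), the voltages and capacitor currents stay bounded, and hence so do the line currents. The voltage drops within the strings therefore tend to zero. Every limit point solves the equations of the original ladder, so by (5) the value of $g$ converges to the original one. With Lemma 5(b), this settles the case $\tau>0$.

For $\tau=0$ we must first round. Let $\ell=\lceil\ln n\rceil$. By Lemma 5(a), there is a ladder of size at most $n/(2n_c\ell)$ with

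$$\sum_k|\Psi_{0k}|\ge(1-o(1))\sqrt{\tfrac12\ln n}.$$

Multiply all its admittances by $\ell$, which leaves $\Psi$ unchanged. Let $c$ be the resulting diagonal matrix of susceptances, and let $c'$ be obtained by rounding its entries up to integers. The entries of $c'$ sum to at most $n/n_c$. The voltages $v$ and $v'$ before and after rounding satisfy

$$v'-v=-(\mathrm ic'+Y)^{-1}\,\mathrm i(c'-c)v.$$

Lemma 4(a) applies with $\chi=n$ at every bus of the rounded ladder. Hence

$$\|c'(v'-v)\|_1\le\Lambda_0\|(c'-c)v\|_1\le\frac{\Lambda_0}{\ell}\|cv\|_1.$$

Since $\Lambda_0/\ell\to0$, we get $\|c'v'\|_1\ge(1-o(1))\|cv\|_1$. By Lemma 4(b), the rounded ladder has $g\ge(1-o(1))\kappa(n)$. Split its buses as above, and use this bound in place of (13) in the proof of Theorem 2. ∎

## References

[1] J. D. Watson and I. Lestas, "Frequency and voltage regulation in hybrid AC/DC networks," arXiv:1812.10189.

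[2] T. Jouini, C. Arghir, and F. Dörfler, "Grid-friendly matching of synchronous machines by tapping into the DC storage," *IFAC-PapersOnLine*, vol. 49, no. 22, 2016.

[3] M. Andreasson, D. V. Dimarogonas, H. Sandberg, and K. H. Johansson, "Distributed controllers for multi-terminal HVDC transmission systems," arXiv:1411.1864.

[4] I. Subotić and D. Groß, "Power-balancing dual-port grid-forming power converter control for renewable integration and hybrid AC/DC power systems," arXiv:2106.10396.

[5] D. Saba and D. Groß, "Frequency domain stability conditions for hybrid AC/DC systems," arXiv:2509.20649.

[6] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708.

[7] J. C. Doyle, "Analysis of feedback systems with structured uncertainties," *IEE Proceedings D*, vol. 129, 1982.

[8] H. Epstein, "Synthesis of passive RC networks with gains greater than unity," *Proceedings of the IRE*, vol. 39, 1951.

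[9] A. D. Fialkow and I. Gerst, "The maximum gain of an RC network," *Proceedings of the IRE*, vol. 41, 1953.

[10] V. A. Liskevich and M. A. Perelmuter, "Analyticity of submarkovian semigroups," *Proceedings of the American Mathematical Society*, vol. 123, 1995.

[11] M. Crouzeix and V. Thomée, "Resolvent estimates in $l_p$ for discrete Laplacians on irregular meshes and maximum-norm stability of parabolic finite difference schemes," *Computational Methods in Applied Mathematics*, vol. 1, 2001.

[12] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.
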